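# Survey data integration for regression analysis using many arbitrary external summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression analysis of a probability sample of size $n$ supported by external summary statistics. The available theory for model calibration treats a fixed number of sources, each supplying an asymptotically normal estimator and a consistent variance estimator. We allow, in addition, any number of sources of sizes $m_1,\ldots,m_K$, each reporting the output of an arbitrary known procedure with finitely many values. If $\sum_k m_k^2=o(n^2)$, one set of calibration weights gives an asymptotically normal estimator with a consistent variance estimator, under Poisson or stratified rejective sampling. Its variance never exceeds that of the model calibration estimator of Wang, Kim and Kim, and can be smaller by an unbounded factor. For Poisson sampling from a large population, it attains the local asymptotic minimax bound when no reported value is very rare. The size condition is sharp: beyond it, there are binary reports for which no estimator attains the bound.

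## 1 Introduction

A survey analyst often has full records for one sample and only published results from others. Chen and Chen (2000) and Chatterjee et al. (2016) showed how the coefficients of a reduced model can improve a regression analysis. Wang, Kim and Kim (2023) brought this idea to probability samples through model calibration (Wu and Sitter, 2001). Their Theorems 1 and 2 give the limiting distribution when the reduced coefficients come from a census or from an asymptotically normal external estimator. They establish an efficiency gain under simple random sampling, and they find that an external sample much smaller than the internal one contributes nothing.

For independent observations, the efficient use of such information was studied by Kundu et al. (2019), Zhang et al. (2020) and Deng et al. (2024). Hu et al. (2022) derived and attained the semiparametric bound for a fixed number of sources, each of size proportional to $n$ and each reporting a regular asymptotically linear estimator. Lu and Wang (2026) developed calibration to the coefficients of one external complex survey.

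These results treat a summary as a population parameter plus nearly normal noise. That description fails for many small sources. Their biases do not average out, their estimates may be infinite, and they may publish only a selected model or a test decision. Together they can still hold far more information than the internal sample.

We make three contributions. First, we extend the limit theorems of Wang, Kim and Kim (2023) to any number of additional sources with $\sum_k m_k^2=o(n^2)$. No consistency, smoothness or normality is required of their reports, and no variance estimates are needed. Second, we find the efficiency bound for such reports and attain it. Third, we prove that the size condition cannot be weakened. In exchange, the external procedures must be known, and we work with a specific class of designs having a small sampling fraction. Wang, Kim and Kim allow any design for which their convergence conditions hold.

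The construction uses several known devices: rerunning a statistic as in indirect inference (Gouriéroux et al., 1993), inverse sampling (Hinkins et al., 1997), ridge calibration (Chambers, 1996), design-optimal regression (Montanari, 1987; Tan, 2013) and cross-fitting (Chernozhukov et al., 2018).

Section 2 describes the data and Section 3 the estimator. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Basic Setup

Let $z_1,\ldots,z_N$ be the records of a finite population, where $z_i$ contains $(x_i,y_i)$ and the design variables. Write $Pf=N^{-1}\sum_i f(z_i)$. The target $\beta_{0N}$ solves $PU_1(\beta)=0$ for a given estimating function $U_1$.

The population is divided into clusters $G$, which may be single units, and $f(G)=\sum_{i\in G}f(z_i)$. The internal sample $\mathcal S_1$ is obtained in one of two ways.

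- Under *Poisson sampling*, clusters are selected independently with probabilities $\pi_G$, which may depend on the responses.
- Under *stratified rejective sampling*, the Poisson design is conditioned on selecting exactly $n_l=\sum_{G\in l}\pi_G$ clusters in each stratum $l=1,\ldots,L$, where the $n_l$ are integers. This includes simple and stratified random sampling.

Put $n=\sum_G\pi_G$ and $\lambda_G=-\log(1-\pi_G)$, and define
$$
\langle f,g\rangle=\frac n{N^2}\sum_G\frac{f(G)g(G)^\top}{\lambda_G},\qquad \|f\|^2=\operatorname{tr}\langle f,f\rangle .
$$
To first order, $\langle f,f\rangle/n$ is the variance of the Horvitz–Thompson mean under Poisson sampling. We write $|\cdot|$ for the Euclidean norm and $|b|_A^2=b^\top Ab$.

The first kind of external information is that of Wang, Kim and Kim (2023). A working model with estimating function $U_2$ defines $\alpha_N^*$ by $PU_2(\alpha_N^*)=0$. A *benchmark* supplies an estimator $\hat\alpha$ and a variance estimator $V\succeq0$. For a census, $\hat\alpha=\alpha_N^*$ and $V=0$. Finitely many large sources can be stacked into one benchmark, and the benchmark may also be absent. Their estimator uses pseudo empirical likelihood weights under which $U_2$ has mean zero, either at $\alpha_N^*$ or at a precision-weighted mean of $\hat\alpha$ and the internal estimate.

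Let $x_0(z)$ be a vector with known population mean whose span contains the constant 1. Under rejective sampling, the span must also contain the *stratum variables*, equal to $N\pi_G/(n|G|)$ on the units of one stratum and zero elsewhere. Set
$$
u(\alpha)=\{x_0^\top,U_2(\alpha)^\top\}^\top,\qquad u=u(\alpha_N^*),\qquad \mu_0=Pu,\qquad J=P\,\partial u(\alpha_N^*)/\partial\alpha^\top .
$$
The vector $\mu_0$ is known.

The second kind of information comes from $K$ further sources. Source $k$ draws records $Z_{k1},\ldots,Z_{km_k}$ independently from $P$. It applies a known, possibly randomized procedure and publishes a *report* $T_k$ from a finite set of any size. We let each procedure shuffle its input first, so that it is symmetric. The internal sample, the benchmark and the $K$ reports are mutually independent. Everything may vary with $N$, apart from $L$ and the dimensions of $\beta$, $\alpha$ and $x_0$.

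For the values $t$ of positive probability, define
$$
p_{kt}=\Pr(T_k=t),\qquad a_{kt}(z)=m_k\{\Pr(T_k=t\mid Z_{k1}=z)-p_{kt}\}.
$$
Stack $u$ and all the $a_{kt}$ into a vector $a$. For any symmetric statistic $S$ of source $k$, Bessel's inequality gives
$$
P\big[m_k\{E(S\mid Z_{k1}=\cdot)-ES\}\big]^2\le m_k\operatorname{Var}(S). \tag{1}
$$
Finally, put
$$
m_+=\sum_km_k,\qquad \Delta=n^{-2}\sum_km_k^2,\qquad \tau=\Delta^{1/4}.
$$

**Remark 1.** External sampling without replacement is covered by including unit labels in the records and keeping the first $m_k$ distinct units among $2m_k$ draws. For $4m_k\le N$, this fails with probability at most $4^{m_k}(m_k/N)^{m_k+1}\le(4m_k/N)^2$. These probabilities sum to $o(1)$ under the conditions below. A known selection rule can be made part of the procedure. A real-valued summary is handled by grouping its values in a way fixed in advance.

## 3 Proposed Approach

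If $P$ moves to a nearby distribution $Q$, the probability of report $t$ changes by about $Qa_{kt}$. We therefore treat the indicator of $T_k=t$ as a noisy control total for the calibration variable $a_{kt}$. We estimate this variable by rerunning the external procedure on internal records.

**Step 1.** Independently replace each sampled cluster by $M_G$ copies, where $M_G$ is Poisson$(\lambda_G)$ conditioned to be positive. Send each copy at random to one of four folds, indexed modulo 4. With $M_{Gv}$ the number of copies in fold $v$, define
$$
\hat P_vf=\frac4N\sum_G\frac{M_{Gv}f(G)}{\lambda_G},\qquad
\langle f,g\rangle_v=\frac{4n}{N^2}\sum_G\frac{M_{Gv}f(G)g(G)^\top}{\lambda_G^2},\qquad
\hat P=\frac14\sum_v\hat P_v .
$$

**Step 2.** Let $\lambda_*=\min_G\lambda_G/|G|$. In fold $v$, keep each copy of $G$ with probability $\lambda_*|G|/\lambda_G$ and take one of its records at random. This gives a list of $\nu$ records.

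Let $\tilde p_{kt}$ be the probability that procedure $k$ returns $t$ on $m_k$ entries drawn from the list without replacement. Let $\tilde p_{kt}(z)$ be the same probability for an input consisting of $z$ and $m_k-1$ such entries. With $\tilde J=\hat P_v\,\partial u(\hat\alpha)/\partial\alpha^\top$, form
$$
\tilde a=\begin{pmatrix}u(\hat\alpha)\\ m_k\{\tilde p_{kt}(\cdot)-\tilde p_{kt}\}\end{pmatrix},\quad
\tilde\mu=\begin{pmatrix}\mu_0\\ 1(T_k=t)-\tilde p_{kt}\end{pmatrix},\quad
\tilde\Gamma=\operatorname{diag}\{n\tilde JV\tilde J^\top,\ n(\tilde p_{kt}+\tau)\}.
$$
The lower entries run over all $(k,t)$, and the dependence on $v$ is suppressed.

**Step 3.** Put $\hat H_v=\langle\tilde a,\tilde a\rangle_{v+1}+\tilde\Gamma$ and $\hat B_v(f)=\hat H_v^{-1}\langle\tilde a,f\rangle_{v+1}$, and define
$$
\hat Qf=\hat Pf+\frac14\sum_v\hat B_v(f)^\top(\tilde\mu-\hat P_{v+2}\tilde a). \tag{2}
$$
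A term is set to zero if $\nu<\max_km_k$ or $\hat H_v$ is singular. This has vanishing probability.

**Step 4.** Let $\hat\beta$ solve $\hat QU_1(\beta)=0$.

Since (2) is linear in $f$, it has the form $\sum_iw_if(z_i)$, summed over the sampled units. The weights do not depend on $U_1$. They are not constrained to be positive.

For variance estimation, let $\tilde\Gamma^\circ$ be $\tilde\Gamma$ with the block of source $k$ replaced by $n\{\operatorname{diag}(\tilde p_k)-\tilde p_k\tilde p_k^\top\}$. Put $\hat\phi=-\{\hat P\,\partial U_1(\hat\beta)/\partial\beta^\top\}^{-1}U_1(\hat\beta)$ and $\hat r_v=\hat\phi-\hat B_v(\hat\phi)^\top\tilde a$, and set
$$
\hat\Sigma=\frac14\sum_v\big\{\langle\hat r_v,\hat r_v\rangle_{v+1}+\hat B_v(\hat\phi)^\top\tilde\Gamma^\circ\hat B_v(\hat\phi)\big\}.
$$

## 4 Theoretical properties

### 4.1 Limiting distribution

We use four conditions.

**C1.** $n\to\infty$, $n/N\to0$, the cluster sizes are bounded, and $\pi_G\asymp n/N$ uniformly. Under rejective sampling, $n_l\asymp n$ for each $l$.

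**C2.** The parameters range over fixed compact convex sets, and $\beta_{0N}$ and $\alpha_N^*$ stay away from the boundaries. In addition:

- (a) $U_1$ and $u(\cdot)$ are twice continuously differentiable in their parameters. They and their first two derivatives are bounded in norm by $F(z)$, where $PF^2=O(1)$. Also $\max_i|U_1(\beta_{0N};z_i)|=o(n^{1/2})$.
- (b) $\mathcal I=P\,\partial U_1(\beta_{0N})/\partial\beta^\top$ has a bounded inverse, and $\liminf_N\inf_{|\beta-\beta_{0N}|\ge\eta}|PU_1(\beta)|>0$ for each $\eta>0$. The same holds for $U_2$ at $\alpha_N^*$.
- (c) The eigenvalues of $\langle u,u\rangle$ are bounded away from zero.

**C3.** For a bounded nonrandom sequence $\Omega\succeq0$, we have $n^{1/2}(\hat\alpha-\alpha_N^*)=\Omega^{1/2}\xi$ with $\xi\to\mathcal N(0,I)$ in distribution, and $nV=\Omega^{1/2}\{I+o_p(1)\}\Omega^{1/2}$.

**C4.** $\sum_km_k^2=o(n^2)$ and $Z_N^2(1+m_+/n)=o(n)$, where $Z_N=\max_i\sup_\alpha|u(\alpha;z_i)|$.

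Condition C3 concerns only the benchmark, and $\Omega=0$ gives a census. The second part of C4 follows from the first when $u(\cdot)$ is bounded. When $m_+=O(n)$, it is the usual requirement $Z_N=o(n^{1/2})$. None of the conditions restricts the procedures that produce the reports.

Let $\phi=-\mathcal I^{-1}U_1(\beta_{0N})$ and $\Gamma_\tau=\operatorname{diag}\{J\Omega J^\top,n(p_{kt}+\tau)\}$. Let $\Gamma^\circ$ be $\Gamma_\tau$ with the block of source $k$ replaced by $n\{\operatorname{diag}(p_k)-p_kp_k^\top\}$. Define
$$
H=\langle a,a\rangle+\Gamma_\tau,\qquad B=H^{-1}\langle a,\phi\rangle,\qquad
\Sigma_N=\langle\phi-B^\top a,\phi-B^\top a\rangle+B^\top\Gamma^\circ B .
$$

**Theorem 1.** *Under C1–C4, $\hat\beta$ exists and is unique with probability tending to one. The sequence $\Sigma_N$ is bounded, and $\hat\Sigma-\Sigma_N\to0$ in probability. Along any subsequence with $\Sigma_N\to\Sigma$,*
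$$
n^{1/2}(\hat\beta-\beta_{0N})\to\mathcal N(0,\Sigma)\quad\text{in distribution.}
$$

Appendix A contains the proof. To compare variances, put $\Sigma(\tau)=\langle\phi,\phi\rangle-\langle\phi,a\rangle H^{-1}\langle a,\phi\rangle$, so that
$$
\ell^\top\Sigma(\tau)\ell=\min_b\big\{\|\ell^\top\phi-b^\top a\|^2+|b|_{\Gamma_\tau}^2\big\}. \tag{3}
$$
Let $\Sigma_{\rm eff}=\Sigma(0)$. Let $\Sigma_{\rm ben}$ be the matrix obtained by deleting all the coordinates $(k,t)$, and let $p_*=\min_{k,t}p_{kt}$.

**Corollary 1.** *We have*
$$
\Sigma_{\rm eff}\preceq\Sigma_N\preceq\Sigma(\tau)\preceq\Sigma_{\rm ben},\qquad \Sigma(\tau)\preceq(1+\tau/p_*)\Sigma_{\rm eff}.
$$
*Suppose that C1–C4 hold together with the conditions of Theorem 1 or Corollary 2 of Wang, Kim and Kim (2023), for the design weights $1/\pi_G$. If $\Sigma_\beta$ is the limiting variance of their estimator on the same scale, then $\Sigma_{\rm ben}\preceq\Sigma_\beta+o(1)$.*

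Under simple random sampling with $x_0=1$, the matrix $\Sigma_{\rm ben}$ agrees asymptotically with the bound of Hu et al. (2022, Theorem 2). Reaching $\Sigma_{\rm ben}$ is a known consequence of optimal regression. The new gain is the step from $\Sigma_{\rm ben}$ to $\Sigma_{\rm eff}$.

### 4.2 Efficiency bound

The next result shows that $\Sigma_{\rm eff}$ cannot be improved, even by nonlinear use of the reports.

Consider Poisson sampling of single units, with $\pi_i$ part of the record and $x_0=1$. Given $g$ with $Pg=0$, draw a new population of $N$ records independently from $P_h=(1+hn^{-1/2}g)P$, and collect all the data from it. Let $\beta'$ be its regression parameter and let $E_h$ denote the overall expectation. A risk under $E_h$ is an average of design-based risks, so it is a lower bound for their maximum.

**Theorem 2.** *In this setting, assume C1–C4, $n^2=o(N)$ and $\tau=o(p_*)$. Let the benchmark be absent, or exactly normal about its population value with variance $V=\Omega/n$ for a fixed $\Omega\succ0$. Suppose that $\ell^\top\Sigma_{\rm eff}\ell\to\sigma^2>0$.*

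*Then there are functions $g$ with $Pg=0$, $Pg^2=O(1)$ and $\max_i|g(z_i)|=o(n^{1/2})$ for which the following holds. For every estimator $\check\theta$ based on the sampled records, the benchmark and the reports, and every bounded continuous loss $\mathcal L(x)\ge0$ that is a nondecreasing function of $|x|$,*
$$
\sup_{\mathcal H\subset\mathbb R\ \mathrm{finite}}\ \liminf_N\ \max_{h\in\mathcal H}E_h\mathcal L\{n^{1/2}(\check\theta-\ell^\top\beta')\}\ \ge\ E\mathcal L\{\mathcal N(0,\sigma^2)\}.
$$
*For $\check\theta=\ell^\top\hat\beta$, computed with $\tau$ and $\lambda_*$ unchanged, the risk converges to the right side for every $h$.*

Appendix C contains the proof. The requirement $\tau=o(p_*)$ allows the number of possible reports to grow. If a summary has been grouped, the bound refers to the grouped report.

### 4.3 Sharpness of the size condition

**Theorem 3.** *Let $m_1=\cdots=m_K=m$, where $m\to\infty$, $m=o(n)$ and $\liminf Km^2/n^2>0$. There are procedures with two-valued reports and $p_*\ge1/4$, and classes of finite populations, with the following properties. The target is a population mean, the design is simple random sampling, there is no benchmark, and C1–C2 hold.*

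1. *No estimator $\check\beta$ satisfies $(n/\Sigma_{\rm eff})^{1/2}(\check\beta-\beta_{0N})\to\mathcal N(0,1)$ along every sequence of populations from the classes.*
2. *If $Km^2/n^2\to\infty$, the procedures and classes can instead be chosen so that $\Sigma_{\rm eff}\to0$ uniformly, while every estimator has $\liminf\sup nE(\check\beta-\beta_{0N})^2\ge1$, with the supremum taken over the class. The internal sample mean attains the value 1.*

Thus, for these source sizes, the bound can be attained for all binary reports with $p_*\ge1/4$ if and only if $Km^2=o(n^2)$. Far above the threshold, reports that are highly informative to first order can be of no use. Appendix D contains the proof.

## 5 Multiple data integration

The first example concerns reports that approximately determine a sample sum.

**Corollary 2.** *Assume C1–C2, $n=O(m_+)$, $Pf=0$ and $Pf^2=O(1)$. Suppose there are functions $\gamma_k$ with $E\{\gamma_k(T_k)-\sum_jf(Z_{kj})\}^2=o(m_k)$ uniformly in $k$. Then*
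$$
\ell^\top\Sigma_{\rm eff}\ell\le\|\ell^\top\phi-f\|^2+(n/m_+)Pf^2+o(1).
$$

The right side is the variance obtained from the mean of $f$ in one external sample of size $m_+$. The hypothesis permits any bias in the reports, since $\gamma_k$ can absorb it. By contrast, an average of estimators with a common bias of order $1/m$ violates C3 once $m=O(n^{1/2})$.

For instance, let $y$ be binary with mean $\beta_{0N}$ bounded away from 0 and 1. Let each source report the fitted logistic intercept, possibly infinite, from a fixed number $m$ of records. This report determines the sample sum. Under simple random sampling with $n=O(K)$ and $K=o(n^2)$, take $f=(y-\beta_{0N})Km/(n+Km)$. Corollaries 1 and 2 give
$$
\Sigma_N\le\operatorname{Var}_P(y)\,\frac n{n+Km}+o(1),
$$
which is the variance obtained by pooling all the records.

The second example concerns one-bit reports. Consider the mean of $y$ under simple random sampling, with $x_0=1$, no benchmark, and $K$ identical sources reporting $T=\pm1$. Put $\psi=a_{k,1}-a_{k,-1}$. By symmetry and convexity in (3),
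$$
\Sigma_{\rm eff}=\{1+O(n/N)\}\min_\gamma\big\{\operatorname{Var}_P(y-\gamma\psi)+n\gamma^2\operatorname{Var}(T)/K\big\}. \tag{4}
$$
Let $y=\pm1$ have mean zero, and let each source report only the sign of its sample mean, with $m\to\infty$ odd. Then
$$
\psi=m\binom{m-1}{(m-1)/2}2^{1-m}y\sim(2m/\pi)^{1/2}y,
\qquad\text{so}\qquad
\Sigma_N\sim\frac n{n+2Km/\pi}
$$
whenever $Km^2=o(n^2)$. With $m\asymp n^{0.9}$ and $K\asymp n^{0.15}$, every source is negligible in size and publishes one bit. Yet $\hat\beta-\beta_{0N}=o_p(n^{-1/2})$.

## 6 Conclusion

Calibration to the sampling distribution of a report removes the need for the report to estimate a parameter. It works for any number of sources with $\sum_km_k^2=o(n^2)$. Beyond that threshold, efficiency requires some restriction on the procedures or the population.

The results are asymptotic and assume that all sources sample the same population. Designs with many small strata, non-negligible sampling fractions, and efficiency for very rare report values remain open.

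# Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line.

## A Proof of Theorem 1

By C1, $\|f\|^2\le CP|f|^2$. Write $\Gamma=\Gamma_\tau$, and split $a=(u,a_*)$, $\tilde a=(\tilde u,\tilde a_*)$ and $b=(b_0,b_*)$. Put
$$
R^2=1+m_+/n,\qquad\Lambda=\operatorname{diag}\{R^{-2}I,\ n(p_{kt}+\tau)\}.
$$
By C4, $R^2=o(n)$ and $m_k/n\le\tau^2\to0$.

Inequality (1) and the Cauchy–Schwarz inequality give the first bound in
$$
\|b_*^\top a_*\|\le CR|b_*|_\Lambda,\qquad H\succeq c\Lambda. \tag{A.1}
$$
The second follows because C2(c) then gives $|b_0|\le C\|b_0^\top u\|\le CR|b|_H$.

The squared distance between two probability vectors is at most 2. Hence, at every record,
$$
|a|^2_{\Lambda^{-1}},\ |\tilde a|^2_{\Lambda^{-1}}\le R^2Z_N^2+2n\tau^3=:n\varepsilon,\qquad\varepsilon\to0. \tag{A.2}
$$

Under Poisson sampling, the $M_{Gv}$ are independent Poisson$(\lambda_G/4)$ variables. Thus $E\hat P_vf=Pf$, $\operatorname{Var}(\hat P_vf)=4\langle f,f\rangle/n$ and $E\langle f,g\rangle_v=\langle f,g\rangle$. The first lemma handles rejective sampling by conditioning, as in Hájek (1964).

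**Lemma A1.** *(i) Under rejective sampling, the law of any three folds has a bounded density with respect to its law under Poisson sampling.*

*(ii) Let $r$ be nonrandom and scalar, with $\|r\|\to\sigma_1$ and $\max_i|r(z_i)|=o(n^{1/2})$. Under rejective sampling, let $r$ also be orthogonal in $\langle\cdot,\cdot\rangle$ to the stratum variables. Then $n^{1/2}(\hat P-P)r\to\mathcal N(0,\sigma_1^2)$.*

*Proof.* Work under Poisson sampling. Put $x_G=n^{1/2}r(G)/(N\lambda_G)$ and
$$
X=n^{1/2}(\hat P-P)r=\sum_G(M_G-\lambda_G)x_G,\qquad Y_l=n^{-1/2}\sum_{G\in l}\{1(M_G>0)-\pi_G\}.
$$
We have $\max_G|x_G|\to0$ and $\sum_G\lambda_Gx_G^2=\|r\|^2$. Lyapunov's theorem proves (ii) for Poisson sampling.

Rejective sampling conditions on $Y=0$. Orthogonality means $\sum_{G\in l}r(G)\pi_G/\lambda_G=0$. Since $1-\pi_G-\pi_G/\lambda_G=O(n/N)$,
$$
\operatorname{Cov}(X,Y_l)=N^{-1}\sum_{G\in l}(1-\pi_G)r(G)=O(n/N)\|r\|\to0.
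$$
Along subsequences on which the $n_l/n$ converge, $X,Y_1,\ldots,Y_L$ are therefore asymptotically independent normal variables. Fourier inversion gives
$$
E\{e^{itX}1(Y=0)\}=(2\pi n^{1/2})^{-L}\int_{|s|_\infty\le\pi\sqrt n}Ee^{itX+is^\top Y}\,ds .
$$
Comparing the outcomes $M_G=0$ and $M_G=1$ shows that the factor for $G\in l$ has modulus at most $1-c\pi_G\sin^2\{(tx_G+n^{-1/2}s_l)/2\}$. Since $\sin^2(w+w')\ge\frac12\sin^2w-w'^2$, the integrand is bounded by $\exp(Ct^2-c|s|^2)$. Dominated convergence, applied at $t$ and at $0$, proves (ii) and shows that $\Pr(Y=0)\asymp n^{-L/2}$.

The density in (i) is $\Pr(Y=0\mid\text{three folds})/\Pr(Y=0)$. The numerator vanishes if the three folds already contain more than $n_l$ clusters of some stratum. Otherwise, the number of new clusters that the fourth fold adds to stratum $l$ is a sum of independent Bernoulli variables. Its variance is at least $c(n_l-n_l\max_G\pi_G)\ge cn$, so the same inversion bounds its point probabilities by $Cn^{-1/2}$. This proves (i). ∎

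By part (i), any $o_p$ or $O_p$ statement involving at most three folds and the external data transfers from Poisson to rejective sampling. We prove all such statements under Poisson sampling.

Fix $v$. Define $\zeta=(\zeta_0,\zeta_*)$ and $\rho$ by
$$
\zeta_0=-J(\hat\alpha-\alpha_N^*),\qquad\zeta_{kt}=1(T_k=t)-p_{kt},\qquad\rho=\tilde\mu-P\tilde a-\zeta .
$$

**Lemma A2.** *We have $n|\rho|^2_{\Lambda^{-1}}=o_p(1)$. Uniformly in $b$,*
$$
\|b^\top(\tilde a-a)\|\le o_p(1)|b|_\Lambda,\qquad
|b^\top(\tilde\Gamma-\Gamma)b|+|b^\top(\tilde\Gamma^\circ-\Gamma^\circ)b|\le o_p(1)|b|_H^2 .
$$

*Proof.* The numbers of times the units appear in the list of Step 2 are independent Poisson$(\lambda_*/4)$ variables. Given $\nu$, the randomly ordered list is therefore an independent sample from $P$. Also $cn\le\nu\le Cn$ with probability tending to one. Condition on such a $\nu$.

Fix $(k,t)$, drop these indices, and put $x=m/\nu$, which is eventually at most $1/2$. Take the Hoeffding (1948) decomposition of $\Pr(T=t\mid Z_1,\ldots,Z_m)$, with canonical kernels $h_j$. Put $s_j=\binom mjEh_j^2$. Then $\sum_js_j\le p$ and $a=mh_1$.

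Let $W_j$ be the average of $h_j$ over the $j$-subsets of the list. Let $W_j(z)$ be the average of $h_j(z,\cdot)$ over its $(j-1)$-subsets. Expanding the definitions gives
$$
\tilde p-p=\sum_{j\ge1}\binom mjW_j,\qquad\tilde a(z)=\sum_{j\ge1}j\binom mj\{W_j(z)-W_j\}.
$$
Since $PW_j(\cdot)=0$, the linear term cancels in
$$
\rho=p-\tilde p-P\tilde a=\sum_{j\ge2}(j-1)\binom mjW_j .
$$
The terms are orthogonal, with $EW_j^2=Eh_j^2/\binom\nu j$ and $EPW_j(\cdot)^2=Eh_j^2/\binom\nu{j-1}$. Consequently
$$
E\rho^2\le\sum_{j\ge2}(j-1)^2x^js_j\le Cx^2p,
$$
$$
EP(\tilde a-a)^2\le m\sum_{j\ge2}jx^{j-1}s_j+\sum_{j\ge1}j^2x^js_j\le Cmxp .
$$
Moreover, $\tilde p$ is an average over permutations of means of $\lfloor\nu/m\rfloor$ independent variables in $[0,1]$ with mean $p$. Jensen's inequality gives $E(\tilde p-p)^4\le C(x^2p^2+x^3p)$.

Sum these bounds over $(k,t)$, using $\sum_tp_{kt}=1$ and $\Delta=\tau^4$. This yields
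$$
\sum_{k,t}\frac{\rho_{kt}^2+n^{-1}P(\tilde a_{kt}-a_{kt})^2}{p_{kt}+\tau}=O_p(\tau^3),\qquad
\sum_{k,t}\Big(\frac{\tilde p_{kt}-p_{kt}}{p_{kt}+\tau}\Big)^4=O_p(\tau). \tag{A.3}
$$
For the benchmark block, C2–C3 give $\rho_0=O_p(n^{-1})$, $\|\tilde u-u\|=O_p(n^{-1/2})$ and $\tilde J-J=O_p(n^{-1/2})$. Since $R^2=o(n)$, the first two assertions follow from (A.3) and the Cauchy–Schwarz inequality.

For the last assertion, $|(\tilde J-J)^\top b_0|\le O_p(Rn^{-1/2})|b|_\Lambda$. Together with C3 and (A.1), this handles the benchmark block. By (A.3),
$$
\eta=\max_{k,t}\frac{|\tilde p_{kt}-p_{kt}|}{p_{kt}+\tau}=o_p(1),
$$
which handles the diagonal terms. The rank-one terms are handled by
$$
\Big\{\sum_t(\tilde p_{kt}-p_{kt})b_{kt}\Big\}^2\le2\eta\sum_t(p_{kt}+\tau)b_{kt}^2,\qquad\Big(\sum_tp_{kt}b_{kt}\Big)^2\le\sum_tp_{kt}b_{kt}^2 . \qquad∎
$$

The dimension of $a$ may exceed $n$. The next lemma uses a leave-one-out argument of the kind developed for ridge regression by Mourtada and Rosasco (2022).

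**Lemma A3.** *With probability tending to one, $\hat H_v\succeq c\Lambda$. Let $f$ be nonrandom and scalar with $\|f\|=O(1)$, and put $b=H^{-1}\langle a,f\rangle$ and $\hat b=\hat B_v(f)$. Then*
$$
|\hat b-b|_H+\|\hat b^\top\tilde a-b^\top a\|+\|\hat b^\top\tilde a-b^\top a\|_{v+1}=o_p(1).
$$

*Proof.* Put $\tilde H=\langle\tilde a,\tilde a\rangle+\tilde\Gamma$ and $\tilde b=\tilde H^{-1}\langle\tilde a,f\rangle$. By Lemma A2 and (A.1), $H^{-1/2}\tilde HH^{-1/2}-I=o_p(1)$ in operator norm, and $|H^{-1/2}\langle\tilde a-a,f\rangle|=o_p(1)$. Since $|b|_H\le\|f\|$, the displayed conclusion holds with $\tilde b$ in place of $\hat b$. For its last term, use Markov's inequality and the independence of the folds.

Now condition on fold $v$, its list and the benchmark. In this proof, write $M_G$ for $M_{G,v+1}$, and put
$$
X_G=\frac{2n^{1/2}\tilde a(G)}{N\lambda_G},\qquad Y_G=\frac{2n^{1/2}f(G)}{N\lambda_G}.
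$$
Then $\hat H_v=\sum_GM_GX_GX_G^\top+\tilde\Gamma$, and $|X_G|^2_{\Lambda^{-1}}\le C\varepsilon$ by (A.2).

*Lower bound for $\hat H_v$.* The matrix $(\langle\tilde u,\tilde a\rangle_{v+1}-\langle\tilde u,\tilde a\rangle)\Lambda^{-1/2}$ has expected squared Frobenius norm at most $C\varepsilon\|\tilde u\|^2=o(1)$. In particular, $\|\tilde u\|_{v+1}\le C$ with probability tending to one. Using C2(c), (A.1) and Lemma A2, we obtain, simultaneously for all $d=(d_0,d_*)$,
$$
c|d_0|\le|\langle\tilde u,d^\top\tilde a\rangle|+CR|d_*|_\Lambda\le C\|d^\top\tilde a\|_{v+1}+o_p(1)|d|_\Lambda+CR|d_*|_\Lambda .
$$
Also $|d|_\Lambda\le|d_0|+|d_*|_\Lambda$ and $|d_*|_\Lambda\le C|d|_{\tilde\Gamma}$. Hence $|d_0|\le CR|d|_{\hat H_v}$, and the event $\mathcal A=\{\hat H_v\succeq c\Lambda\}$ has probability tending to one.

*Error within the fold.* The normal equations for $\tilde b$ give
$$
\hat H_v(\hat b-\tilde b)=\sum_G(M_G-\lambda_G/4)X_G(Y_G-X_G^\top\tilde b).
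$$
The summands are independent and centered, so
$$
E\,1_{\mathcal A}|\hat b-\tilde b|^2_{\hat H_v}\le C\varepsilon\|f-\tilde b^\top\tilde a\|^2\le C\varepsilon\|f\|^2. \tag{A.4}
$$

*Error in the population.* Let $\hat b^G$ be the solution after one copy of $G$ is added to the fold. Adding a copy preserves $\mathcal A$, and $\hat H_v(\hat b^G-\hat b)=X_G(Y_G-X_G^\top\hat b^G)$. On $\mathcal A$, therefore,
$$
\{X_G^\top(\hat b-\tilde b)\}^2\le2\{X_G^\top(\hat b^G-\tilde b)\}^2+C\varepsilon^2(Y_G-X_G^\top\hat b^G)^2 .
$$
Multiply by $\lambda_G/4$, sum over $G$, and apply the Poisson identity $(EM)\,E\varphi(M+1)=E\{M\varphi(M)\}$. This gives
$$
E\,1_{\mathcal A}\|(\hat b-\tilde b)^\top\tilde a\|^2\le E\,1_{\mathcal A}\big\{2\|(\hat b-\tilde b)^\top\tilde a\|_{v+1}^2+C\varepsilon^2\|f-\hat b^\top\tilde a\|^2_{v+1}\big\}\le C\varepsilon\|f\|^2 .
$$
The last step uses (A.4) and $\|f-\hat b^\top\tilde a\|_{v+1}\le\|f\|_{v+1}$. Thus $\hat b-\tilde b$ is $o_p(1)$ in both the $\hat H_v$ and the $\tilde H$ norms, which proves the lemma. ∎

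**Proof of Theorem 1.** *Linearization.* Let $f$ and $b$ be as in Lemma A3, and put $r=f-b^\top a$. The discrepancy in (2) is
$$
D=\tilde\mu-\hat P_{v+2}\tilde a=\zeta+\rho-(\hat P_{v+2}-P)\tilde a .
$$
Hence
$$
\hat b^\top D-b^\top\{\zeta-(\hat P_{v+2}-P)a\}=\hat b^\top\rho+(\hat b-b)^\top\zeta-(\hat P_{v+2}-P)(\hat b^\top\tilde a-b^\top a).
$$
Each term on the right is $o_p(n^{-1/2})$ by Lemmas A2 and A3:

- The first is at most $|\hat b|_\Lambda|\rho|_{\Lambda^{-1}}$ in absolute value.
- In the second, the benchmark part is at most $n^{-1/2}|\hat b-b|_H|\xi|$. The reports are independent of $\hat b$, so their part is conditionally centered with variance at most $|\hat b-b|_H^2/n$.
- The third is conditionally centered with variance $4\|\hat b^\top\tilde a-b^\top a\|^2/n$.

Averaging over $v$ gives, under either design,
$$
n^{1/2}(\hat Q-P)f=n^{1/2}(\hat P-P)r+n^{1/2}b^\top\zeta+o_p(1). \tag{A.5}
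$$

*The root.* For every scalar $f$, the $v$th correction in (2) is at most $\|f\|_{v+1}|D|_A$ in absolute value, where $A=\hat H_v^{-1}\langle\tilde a,\tilde a\rangle_{v+1}\hat H_v^{-1}$. On $\mathcal A$ we have $A\preceq C\Lambda^{-1}$ and
$$
\operatorname{tr}(A\Lambda)\le C\operatorname{tr}(\langle\tilde a,\tilde a\rangle_{v+1}\Lambda^{-1})=O_p(n\varepsilon).
$$
The vector $(0,\zeta_*)$ is independent of $A$ and has variance at most $\Lambda/n$, so its squared $A$-norm is $O_p(\varepsilon)$. The other parts of $D$, namely $(\zeta_0,0)$, $\rho$ and $(\hat P_{v+2}-P)\tilde a$, have squared $\Lambda^{-1}$-norms $O_p(R^2/n)$, $o_p(1/n)$ and $O_p(\varepsilon)$. It follows that
$$
\sup_{|f|\le F}|(\hat Q-\hat P)f|=o_p(1).
$$

Chebyshev's inequality on a finite grid, with the derivative bounds in C2, now shows that $(\hat Q-P)U_1(\beta)$ and its first derivative tend to zero uniformly in probability. By C2(b), with probability tending to one there is no root outside any given ball about $\beta_{0N}$. On a sufficiently small fixed ball, $\beta\mapsto\beta-\mathcal I^{-1}\hat QU_1(\beta)$ is a contraction into that ball. The root is therefore unique and consistent. Taylor expansion gives
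$$
\hat\beta-\beta_{0N}=\{I+o_p(1)\}\hat Q\phi .
$$

*Normality.* Take $f=\ell^\top\phi$, so that $Pf=0$. The normal equations give
$$
\langle a,r\rangle=\Gamma b,\qquad\|r\|^2+|b|_\Gamma^2=\langle f,r\rangle\le\|f\|^2. \tag{A.6}
$$
In particular, $\Sigma_N$ is bounded. The rows of $\Gamma$ belonging to $x_0$ vanish, so $\langle x_0,r\rangle=0$. By (A.1), (A.2) and C2(a), $\max_i|r(z_i)|=o(n^{1/2})$. Thus Lemma A1(ii) applies to the first term of (A.5).

By (A.6) and (1),
$$
n^{1/2}|b_{kt}|\le\frac{C(m_kp_{kt}/n)^{1/2}}{p_{kt}+\tau}\le C\tau^{1/2}\to0. \tag{A.7}
$$
Lindeberg's theorem therefore applies to the reports, and C3 applies to the benchmark. The three contributions are independent, and their asymptotic variances add to $\ell^\top\Sigma_N\ell$. Passing to further subsequences and using the Cramér–Wold device proves the limit.

*Variance estimation.* The map
$$
f\mapsto\big\{\|f-\hat B_v(f)^\top\tilde a\|^2_{v+1}+|\hat B_v(f)|^2_{\tilde\Gamma^\circ}\big\}^{1/2}
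$$
is a seminorm. It is bounded by $\|f\|_{v+1}$ because $\tilde\Gamma^\circ\preceq\tilde\Gamma$. Since $\|\hat\phi-\phi\|_{v+1}=o_p(1)$, we may replace $\hat\phi$ by $\phi$.

By Lemmas A2 and A3, the squared seminorm at $\ell^\top\phi$ is $\|r\|^2_{v+1}+|b|^2_{\Gamma^\circ}+o_p(1)$. Finally, $\|r\|_{v+1}^2$ has mean $\|r\|^2$ and variance at most $C\|r\|^2\max_ir(z_i)^2/n\to0$. Hence $\ell^\top(\hat\Sigma-\Sigma_N)\ell=o_p(1)$ for every $\ell$. ∎

## B Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Since $\sum_ta_{kt}=0$, centering $(b_{kt})_t$ under $p_k$ leaves $b^\top a$ unchanged. It turns $|b|^2_{\Gamma_0}$ into $|b|^2_{\Gamma^\circ}$. By (3), $\Sigma_{\rm eff}\preceq\Sigma_N$. The other three inequalities follow, in order, from $\Gamma^\circ\preceq\Gamma_\tau$, from restricting (3) to $b_*=0$, and from $\Gamma_\tau\preceq(1+\tau/p_*)\Gamma_0$.

Let $\hat P_{\rm HT}f=N^{-1}\sum_{G\in\mathcal S_1}f(G)/\pi_G=E(\hat Pf\mid\mathcal S_1)$. A positive-conditioned Poisson$(\lambda_G)$ variable has variance $O(\lambda_G)$. So the conditional variance of $n^{1/2}\hat Pf$ is at most $C(n/N)\sum_v\|f\|_v^2$, and $(\hat P-\hat P_{\rm HT})f=o_p(n^{-1/2})$ whenever $\|f\|=O(1)$.

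The proofs of Theorems 1 and 2 of Wang, Kim and Kim (2023) show that the error of their estimator in direction $\ell$ is
$$
(\hat P_{\rm HT}-P)(\ell^\top\phi-b_0^\top u)+b_0^\top\zeta_0+o_p(n^{-1/2})
$$
for a bounded nonrandom $b_0$ supported on the $U_2$ coordinates. Under rejective sampling, $\hat P_{\rm HT}$ is exact for the stratum variables, so the projection on them can be absorbed into $b_0$. By Lemma A1(ii) and C3, $\ell^\top\Sigma_\beta\ell$ equals, up to $o(1)$, the criterion in (3) at a point with $b_*=0$. This is at least $\ell^\top\Sigma_{\rm ben}\ell$. ∎

**Proof of Corollary 2.** In (3) with $\tau=0$, take $b_0=0$ and $b_{kt}=\gamma_k(t)/m_+$. Apply (1) to $S=\gamma_k(T_k)-\sum_jf(Z_{kj})$. This gives $\|\sum_t\gamma_k(t)a_{kt}-m_kf\|=o(m_k)$ uniformly, so $\|b^\top a-f\|=o(1)$. The penalty is $nm_+^{-2}\sum_kE\gamma_k(T_k)^2=(n/m_+)Pf^2+o(1)$. ∎

## C Proof of Theorem 2

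Let $f=\ell^\top\phi$, let $b$ minimize (3) with penalty $\Gamma_0$, and put $r=f-b^\top a$. Since $\Gamma_0\preceq\Gamma_\tau\preceq\{1+o(1)\}\Gamma_0$, this $b$ differs from the one in Appendix A by $o(1)$ in the $H$ norm. Therefore
$$
n^{1/2}\ell^\top(\hat\beta-\beta_{0N})=W+o_p(1),\qquad W=n^{1/2}(\hat P-P)r+n^{1/2}b^\top\zeta\to\mathcal N(0,\sigma^2). \tag{A.8}
$$
Equation (A.6) holds with $\Gamma_0$, and $\max_i|r(z_i)|=o(n^{1/2})$. The argument for (A.7) gives $n^{1/2}|b_{kt}|\le C\tau p_*^{-1/2}\to0$.

Set $g(z_i)=nr(z_i)/(N\lambda_i)$, so that $P(f'g)=\langle f',r\rangle$ for every $f'$. Then $Pg=\langle1,r\rangle=0$, and $g$ satisfies the stated bounds.

*The parameters.* Let $P'$ be the distribution of the new population and $\alpha'$ its working parameter. For $|f'|\le F$,
$$
(P'-P)f'=hn^{-1/2}\langle f',r\rangle+O_p(N^{-1/2}).
$$
The root argument of Appendix A applies to $P'U_1$ and $P'U_2$. With (A.6), it gives
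$$
n^{1/2}\ell^\top(\beta'-\beta_{0N})=h\sigma^2+o_p(1),\qquad n^{1/2}(\alpha'-\alpha_N^*)=-h\Omega J^\top b_0+o_p(1). \tag{A.9}
$$
The parameters may be defined arbitrarily on the vanishing event that a unique root does not exist.

*The reports.* Let $p_{kt}^h$ be the report probabilities for independent draws from $P_h$. With total variation error at most $\sum_km_k^2/N\to0$, each source samples the new population without replacement. Given that population, the probability of $T_k=t$ is then a U-statistic with mean $p_{kt}^h$ and variance at most $m_kp_{kt}^h/N$.

Bound Kullback–Leibler divergence by $\chi^2$ divergence, source by source. The expected divergence of the conditional law of the reports from $\bigotimes_kp_k^h$ is at most
$$
\frac{m_+}{Np_*}\le\frac{n^2\tau^4}{Np_*}\to0.
$$
We may thus treat the reports as independent of the new population, with law $\bigotimes_kp_k^h$.

Expanding the likelihood ratio $\prod_j\{1+hn^{-1/2}g(Z_{kj})\}$ and using (A.6) gives
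$$
p_{kt}^h=p_{kt}+hn^{-1/2}P(a_{kt}g)+e_{kt}=p_{kt}(1+hn^{1/2}b_{kt})+e_{kt}.
$$
Conditional Jensen's inequality, applied to the terms of degree at least two, yields
$$
\sum_t\frac{e_{kt}^2}{p_{kt}}\le\Big(1+\frac{h^2Pg^2}n\Big)^{m_k}-1-\frac{m_kh^2Pg^2}n\le\frac{Cm_k^2}{n^2}.
$$
The sum over $k$ is $O(\Delta)=o(1)$. Also $\sum_tp_{kt}b_{kt}=0$, because $\sum_ta_{kt}=0$. The same divergence bound therefore lets us replace $p_{kt}^h$ by the probabilities $p_{kt}(1+hn^{1/2}b_{kt})$.

*The internal sample.* The numbers of times the original records appear in the sample are multinomial, with $N$ trials and cell probabilities $\pi_i\{1+hn^{-1/2}g(z_i)\}/N$. By Poisson approximation, they are within $O(n^2/N)$ in total variation of independent Poisson variables with means $\lambda_i\{1+hn^{-1/2}g(z_i)\}$. The sample from the original population has the same approximation with $h=0$. In Step 1, every sampled unit has exactly one copy with probability $1-O(n^2/N)$.

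*The limit experiment.* By (A.9), the benchmark is asymptotically equivalent in total variation to an independent normal vector with mean $\alpha_N^*-hn^{-1/2}\Omega J^\top b_0$ and variance $\Omega/n$. The data are thus equivalent to three independent components. Their scores at $h=0$ add to $W$, and their informations add to $\|r\|^2+|b|^2_{\Gamma_0}\to\sigma^2$.

Both $n^{-1/2}g$ and $n^{1/2}b_{kt}$ tend to zero uniformly. A second-order expansion of the logarithms therefore gives the log likelihood ratio $hW-h^2\sigma^2/2+o_p(1)$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, in such a family, a parameter with local derivative $d$ has minimax risk at least $E\mathcal L\{\mathcal N(0,d^2/\sigma^2)\}$. Here $d=\sigma^2$ by (A.9). The approximations above do not affect the risk, since $\mathcal L$ is bounded and uniformly continuous. This proves the lower bound.

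By (A.8) and Le Cam's third lemma, $n^{1/2}\ell^\top(\hat\beta-\beta_{0N})\to\mathcal N(h\sigma^2,\sigma^2)$ under $E_h$. With (A.9), this proves attainment. ∎

## D Proof of Theorem 3

We use a random-sign perturbation, as in lower bounds for uniformity testing (Paninski, 2008).

A record is $(y,j,s)$. The variable $y=\pm1$ has mean $\theta$, the target, and is independent of $(j,s)$. The index $j$ is uniform on $\{1,\ldots,m^2\}$. The variable $s=\pm1$ has $E(s\mid j)=\eta_jq^{1/2}$, where $\eta_j=\pm1$ and $0\le q\le1$. We take $|\theta|\le h_nn^{-1/2}$, with $h_n\to\infty$ sufficiently slowly.

Each source computes two statistics:

- $A_1=\sin(m^{-1/2}\sum y)$, where the sum is over its sample.
- $A_2$ is the product of the values of $s$ in a uniformly chosen pair of draws with equal $j$. It is zero if there is no such pair.

The source reports $T=\pm1$ with conditional mean $(\varrho A_1+A_2)/4$. Here $\varrho=\omega^2(m/n)^{1/2}$, and $\omega\le1$ is chosen below. Both values have probability at least $1/4$.

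For each $n$ the support is finite. We round the frequencies to multiples of $1/N$, taking $N$ so large that the law of the data, $n^{1/2}\theta$ and (4) change negligibly, uniformly over the class. We may therefore treat all draws as independent.

The mean of $A_1$ is $\Psi(\theta)=\operatorname{Im}(\cos m^{-1/2}+i\theta\sin m^{-1/2})^m$. We have $\Psi(0)=0$, and $\Psi'(\theta)\sim(m/e)^{1/2}$ uniformly because $m^{1/2}\theta\to0$. The probability $c_m$ that some pair has equal $j$ tends to $1-e^{-1/2}$. Given the first draw, the chosen pair contains it with probability $2c_m/m$. Hence
$$
ET=\frac{\varrho\Psi(\theta)+c_mq}4,\qquad\psi=\frac{\varrho\Psi'(\theta)(y-\theta)+2c_m(s\eta_jq^{1/2}-q)}4. \tag{A.10}
$$
The law of the reports does not depend on $\eta$.

Now give the $\eta_j$ independent uniform signs, and let $\eta'$ be an independent copy. Relative to $q=0$, the likelihood ratio of the resulting mixture for the $n$ internal pairs $(j,s)$ has second moment
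$$
E\Big(1+qm^{-2}\sum_j\eta_j\eta_j'\Big)^n\le\exp\{n^2q^2/(2m^2)\}. \tag{A.11}
$$

*Part 1.* Take $\omega=1$. By letting surplus sources report fair coins, we may assume that $Km^2/n^2\to\delta\in(0,\infty)$. The class consists of the populations with $q=0$, together with those having $\theta=0$, $q=m/n$ and any $\eta$. By (4) and (A.10), $\Sigma_{\rm eff}\to1/I_0$ uniformly over the class, where $I_0=1+\kappa^2$ and $\kappa=\{\delta/(16e)\}^{1/2}$.

For $q=0$ and $\theta=hn^{-1/2}$, the informative data are two Bernoulli samples. Their log likelihood ratio is $hW-h^2I_0/2+o_p(1)$, with
$$
W=n^{1/2}\bar y+\kappa K^{-1/2}\sum_kT_k .
$$
Suppose an estimator with the stated property exists. Let $(S,W_\infty)$ be any subsequential limit of $(n^{1/2}\check\beta,W)$ at $h=0$. Le Cam's third lemma gives $E\{S\exp(hW_\infty-h^2I_0/2)\}=h$ for all $h$, so $E(SW_\infty)=1$. Since $ES^2=1/I_0$ and $EW_\infty^2=I_0$, we get $E(S-W_\infty/I_0)^2=0$. Thus
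$$
n^{1/2}\check\beta=W/I_0+o_p(1)\qquad\text{at }\theta=q=0.
$$

Consider the mixture with $\theta=0$ and $q=m/n$. By (A.10), $K^{1/2}ET$ has a finite positive limit. Together with (A.11), this shows that the likelihood ratio of all the data has a bounded second moment. The mixture is therefore contiguous, and the expansion of $\check\beta$ persists under it. It follows that $n^{1/2}\check\beta$ has a normal limit with positive mean.

However, the assumed property holds along every sequence of signs $\eta$. It forces $E\arctan(n^{1/2}\check\beta)\to0$ uniformly in $\eta$, and hence under the mixture. This is a contradiction.

*Part 2.* Take $\omega=\min(\Delta,m)^{-1/5}\to0$, and require $h_n\omega\to0$. The class contains all $\theta$ and $\eta$, with
$$
q=\omega m/n-\varrho\Psi(\theta)/c_m=\{1+o(1)\}\,\omega m/n .
$$
Choosing $\gamma=4/\{\varrho\Psi'(\theta)\}$ in (4) gives
$$
\Sigma_{\rm eff}\le C\,\frac{q+n/K}{\varrho^2m}\le C\Big(\frac1{\omega^3m}+\frac1{\omega^4\Delta}\Big)\to0 .
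$$

By (A.10), the reports have the same law throughout the class. By (A.11), the mixture law of the internal pairs $(j,s)$ is within $o(1)$ in total variation of their law at $q=0$. The mixture experiment is therefore asymptotically equivalent to observing only the $n$ internal values of $y$. Apply the local asymptotic minimax theorem to this Bernoulli model with loss $\min(x^2,C)$, and let $C\to\infty$. This gives the lower bound 1. The sample mean has scaled risk $1-\theta^2+o(1)$, so it attains the bound. ∎
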